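# The Exact Routing Gap of Downward Dominated Networks under Setwise Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setwise causality models a cyclic, delay-free network by requiring the signals that leave any set of nodes to be determined by those that enter it. This paper asks how far coding can beat routing, in that model, on the *downward dominated* $n$-pairs networks introduced by Nair. The worst ratio, over linear and nonlinear codes, is determined for every $n$. It is a rational number $\rho_n$ given by an explicit recursion, with $\rho_1=\rho_2=1$, $\rho_3=3/2$ and $\rho_n=\frac12\log_2 n+O(1)$. Nair's routability theorem therefore fails as stated for cyclic networks with three or more pairs, although it holds for codes that can be executed in sequence. The signals that an arc set determines under setwise causality are then characterised graphically, which yields a corrected condition for routability. Finally, on arbitrary networks, the informational dominance bound is shown to hold up to the same sharp factor, provided that the code is linear or the cut arcs have their tails in one strong component.

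## 1 Introduction

In an $n$-pairs network, each of $n$ independent messages must be carried from its own source to its own sink. Routing achieves the rates of multicommodity flows, and network coding can do better [2, 3]. It is therefore useful to recognise topologies on which coding gains nothing, whatever the capacities. Directed cycles are one instance [3, 4]. Nair [1] proposed a general condition, *downward dominance*, and another was later given for acyclic networks in [5].

A distinctive feature of [1] is its treatment of cycles. Instead of introducing delays, it imposes *setwise causality*: the signals leaving the vertices of any set must be functions of the signals entering that set. Its proof of routability rests on the informational dominance theorem of Harvey, Kleinberg and Lehman [3], which is transferred to the new model without proof.

Signals on a cycle can, however, be computable from one another without any of them being computable first. Harvey, Kleinberg, C. Nair and Wu [6] exhibited an apparently valid code whose rates no causal scheme attains. Blasiak and Kleinberg [7] studied when a code can be *serialized*, and how many extra bits this takes. These are the closest earlier works. They suggest a question that does not seem to have been raised: how much can a setwise causal code gain over routing on a downward dominated network?

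The main result (Thm. 4.1) answers this exactly for every $n$. The gain is at most $\rho_n=\frac12\log_2 n+O(1)$, and a linear code attains this value. Since $\rho_3=3/2$, the main theorem of [1] is false in its stated model. The theorem of [3], which concerns causal protocols, is unaffected.

Two further results locate the failure. Theorem 4.2 gives the exact replacement for informational dominance under setwise causality. Theorem 4.3 shows that, on any network, the original dominance bound is violated by at most the factor $\rho_n$, provided that the code is linear or the cut arcs have their tails in one strong component.

The extremal codes cannot be serialized, so $\rho_n$ measures the optimism of a model rather than a physical gain. It is unrelated to the logarithmic advantage of causal codes on undirected networks [10].

Several tools are borrowed. Routing the pairs one at a time comes from [1]. The acyclic-set bound comes from index coding [8], and heavy-path decomposition from [9]. The proof of Thm. 4.2 adapts that of [3, Thm. 10].

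### 1.1 Notation and Basic Terminology

- $[1:n]=\{1,\dots,n\}$, and $H$ denotes entropy. A set used as a subscript denotes a tuple, as in $X_T$.
- For weights $c$ on a set $B$, $c(B)=\sum_{\beta\in B}c_\beta$.
- For a vertex set $U$, $\mathrm{IN}(U)$ and $\mathrm{OUT}(U)$ are the sets of arcs entering and leaving $U$. The set of all arcs with tails in $U$ is $\mathrm{ARCS}(U)$.
- Paths are directed, repeat no vertex, and may consist of a single vertex. A path *avoids* an arc set if it uses none of its arcs.
- A *strong component* is a maximal set of mutually reachable vertices of the whole digraph.

## 2 Problem Formulation

A *structure* $\Sigma$ is a finite digraph with $n$ ordered source-sink pairs $(\sigma_i,\tau_i)$ and a set $A_{\rm f}$ of finite-capacity arcs. All other arcs have infinite capacity.

Each source meets a single arc $\mathrm{out}(\sigma_i)\notin A_{\rm f}$, which leaves it. Each sink meets a single arc $\mathrm{in}(\tau_i)$, which enters it. These are the *terminal arcs* of pair $i$. Vertices other than sources and sinks are *interior*.

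An *$i$-path* is a path from $\sigma_i$ to $\tau_i$, and at least one is assumed to exist. The vertices and arcs of all $i$-paths form the sets $V^i$ and $A^i$.

**Definition 2.1 (Codes).** A *code* assigns to each arc $\alpha$ a discrete random variable $S_\alpha$ of finite entropy, such that

1. both terminal arcs of pair $i$ carry the message $X_i$, and $X_1,\dots,X_n$ are independent;
2. for every set $U$ of interior vertices, $S_{\mathrm{ARCS}(U)}$ is a function of $S_{\mathrm{IN}(U)}$ (*setwise causality*).

It is *linear* if the messages are uniform vectors over a finite field and all signals are linear in them.

It is *serializable* if its signals can be split into a finite list of transmissions, beginning with the messages on the source arcs, so that each later transmission is a function of earlier ones entering the tail of its arc. ◊

**Definition 2.2 (Routing Gap).** A rate vector $R$ is *routable* with capacities $c$ if flows of value $R_i$ can be sent simultaneously along $i$-paths, with total load at most $c_\alpha$ on each $\alpha\in A_{\rm f}$.

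The *routing gap* $\gamma(\Sigma)$ is the least $\gamma\ge1$ with the following property. Whenever a code has $H(S_\alpha)\le c_\alpha$ on $A_{\rm f}$, the rates $H(X_i)/\gamma$ are routable with capacities $c$. ◊

**Remarks:** This is the block form of the model in [1]. Truncating a solution of [1] after a whole number of blocks, and keeping only the reconstruction on each sink arc, gives a code. Conversely, independent repetitions of a code form such a solution. The routable pairs $(R,c)$ form a closed cone, so both formulations have the same gap. Zero rates, which [1] excludes, can be removed by time-sharing with arbitrarily little routing.

Taking $U$ to be the whole interior shows that every signal is a function of the messages.

## 3 Preliminary Notions

The following three definitions restate those of [1, 3], and add a variant of each.

**Definition 3.1 (Indirect and Loose Walks).** An *indirect $i$-walk* consists of indices $i=j_0,j_1,\dots,j_r$, with $r\geq 0$, together with

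- for each $l\in[1:r]$, paths from $\sigma_{j_{l-1}}$ and $\sigma_{j_l}$ to a common vertex that can reach $\tau_i$;
- a path from $\sigma_{j_r}$ to $\tau_i$.

A *loose $i$-walk* is defined in the same way, except that each pair of paths need only end in a common strong component that can reach $\tau_i$. A walk *bypasses* an arc set if all its paths avoid that set. ◊

An arc is *downstream* from $C$ if no path from a source to its tail avoids $C$.

**Definition 3.2 (Structural and Loop Dominance).** $\mathrm{SDOM}(B)$ is the smallest arc set $C$ that obeys the following rules.

1. $C\supseteq B$.
2. If $C$ contains one terminal arc of a pair, it contains both.
3. $C$ contains every arc downstream from $C$.
4. If no indirect $i$-walk bypasses $C$, then $C$ contains the terminal arcs of pair $i$.

$\mathrm{LDOM}(B)$ is defined likewise, with loose walks in rule 4. The set $B$ *resolves* $T\subseteq[1:n]$ if $\mathrm{SDOM}(B\cup\{\mathrm{out}(\sigma_j):j\notin T\})$ contains every source arc. ◊

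Every indirect walk is loose, so $\mathrm{LDOM}(B)\subseteq\mathrm{SDOM}(B)$. Equality holds on acyclic digraphs.

**Definition 3.3 (Downward Dominance).** Let $U\subseteq V^i$ contain $\sigma_i$ but not $\tau_i$, and put $O=\mathrm{OUT}(U)\cap A^i$. Call an $i$-path *direct* if it never re-enters $U$. Then $U$ is a *viable $i$-cut* if

- $O\subseteq A_{\rm f}$, and some $i$-path is direct;
- each arc of $O$ lies on a direct $i$-path or in some $A^h$ with $h<i$;
- each vertex of $U$ is joined to $\sigma_i$ by an undirected path inside $U$ whose backward arcs lie on direct $i$-paths.

Let $O_{*h}$ consist of $O$, the source arcs of all pairs $j>h$, and those of all pairs $j<h$ with $O\cap A^j=\emptyset$. The structure is *downward dominated* if, for every $i\ge2$ and every viable $i$-cut,

- **(D1)** no $h$-path with $h<i$ contains two arcs of $O$;
- **(D2)** $\mathrm{out}(\sigma_h)\in\mathrm{SDOM}(O_{*h})$ for each $h\le i$ with $O\cap A^h\ne\emptyset$.

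It is *strongly downward dominated* if this holds with $\mathrm{LDOM}$ in (D2). ◊

**Lemma 3.1.** *If $\alpha$ is downstream from $C$, then in every code $S_\alpha$ is a function of $S_C$.*

*Proof.* Let $U$ be the set of interior vertices that no source reaches by a path avoiding $C$. Then $\mathrm{IN}(U)\subseteq C$ and $\alpha\in\mathrm{ARCS}(U)$. ∎

The next lemma extracts the purely structural content of dominance. Given an order on $T$, let $T_j$ consist of $j$ and the members after it.

**Lemma 3.2.** *If $B$ resolves $T$, then $T$ can be ordered so that, for each $j\in T$, no indirect $j$-walk that bypasses $B$ uses only sources in $T_j$.*

*Proof.* Build the closure from $B\cup\{\mathrm{out}(\sigma_k):k\notin T\}$, applying one rule at a time. Order $T$ by the step at which a terminal arc of each pair is first present, breaking ties arbitrarily.

Suppose that a forbidden $j$-walk $\omega$ exists. It contains both terminal arcs of $j$, and no terminal arc of a pair outside $T_j$. It is disjoint from the starting set, so some step is the first to add an arc of $\omega$.

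This step cannot use rule 3, since each arc of $\omega$ lies on a path in $\omega$ that starts at a source. It cannot apply rule 2 or 4 to pair $j$, since $\omega$ still bypasses the current set. Nor can it apply them to a later pair, since neither terminal arc of $j$ is present yet. This is a contradiction. ∎

Now define $\rho_1=1$ and, for $n\geq2$,

$$
\rho_n=\max\left\{1+\frac{\rho_{n_1}+\dots+\rho_{n_k}-1}{k}\ :\ k\ge1,\ n_1,\dots,n_k\ge1,\ n_1+\dots+n_k=n-1\right\}. \tag{1}
$$

The choice $k=1$ shows that $\rho_n$ is nondecreasing. Its first seven values are $1,\,1,\,\frac32,\,\frac53,\,\frac74,\,\frac{11}6,\,2$.

**Lemma 3.3.** *$\frac12\log_2n<\rho_n\le1+\frac12\log_2n$.*

*Proof.* By (1), $\rho_{2n+1}\ge\rho_n+\frac12$. With monotonicity, this gives $\rho_n\ge\frac12(1+\lfloor\log_2(n+1)\rfloor)$, and hence the lower bound.

By induction and concavity, each term in (1) is at most $2-\frac1k+\frac12\log_2(n/k)$. The upper bound follows because $1-\frac1k\le\frac12\log_2k$ for every positive integer $k$. ∎

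In a weighted rooted forest, mark one child of largest weight under each non-leaf node as *heavy*. Call every other node, including each root, a *top*. Following heavy children from the tops partitions the forest into *heavy paths*.

**Lemma 3.4.** *Let a rooted tree have $m$ nodes with nonnegative weights, such that the children of any node together weigh no more than that node. If the root has weight $a$, then the tops together weigh at most $\rho_ma$.*

*Proof.* The case $m=1$ is trivial. Otherwise, let the children of the root have weights $a_1\ge\dots\ge a_k$ and subtree sizes $m_1,\dots,m_k$, and put $a_{k+1}=0$. By induction, the tops weigh at most

$$
a-a_1+\sum_q\rho_{m_q}a_q=a+\sum_{l=1}^k(a_l-a_{l+1})(\rho_{m_1}+\dots+\rho_{m_l}-1).
$$

By (1) and monotonicity, the last factor is at most $l(\rho_m-1)$. The claim follows because $\sum_l l(a_l-a_{l+1})=\sum_qa_q\le a$. ∎

## 4 Main Results

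**Theorem 4.1 (Exact Routing Gap).** *For every $n$, the largest value of $\gamma(\Sigma)$ over downward dominated $n$-pairs structures is $\rho_n$. It is attained by a linear code, on a structure in which one vertex meets every cycle.*

**Theorem 4.2 (Dominance under Setwise Causality).** *On any structure, $S_\alpha$ is a function of $S_B$ in every code if and only if $\alpha\in\mathrm{LDOM}(B)$.*

**Corollary 4.1 (Corrected Routability).** *Every strongly downward dominated structure has $\gamma(\Sigma)=1$. On any downward dominated structure, the rates $H(X_i)$ of a serializable code are routable with capacities $H(S_\alpha)$.*

**Theorem 4.3 (Arbitrary Structures).** *Let $B$ resolve a nonempty set $T$. Suppose that the code is linear, or that the tails of all arcs of $B$ lie in one strong component. Then*

$$
H(X_T)\le\rho_{|T|}\sum_{\beta\in B}H(S_\beta). \tag{2}
$$

*The constant is the best possible for every $|T|$, even when both hypotheses hold.*

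**Remarks:** The informational dominance theorem in [1] asserts Thm. 4.2 with $\mathrm{SDOM}$ in place of $\mathrm{LDOM}$. That would give (2) with constant $1$, as indeed holds for serializable codes.

By Cor. 4.1, $\rho_n$ is also the exact worst ratio between setwise causal and serializable rates on downward dominated structures.

## 5 Proof of Theorem 4.1

### 5.1 Upper Bound

Let $\Sigma$ be downward dominated. Fix a code with $H(S_\alpha)\le c_\alpha$ on $A_{\rm f}$, and put $R_i=H(X_i)$.

An *$i$-separator* is an inclusion-minimal subset of $A_{\rm f}$ that meets every $i$-path. For an $i$-separator $O$, write

$$
O_h=O\cap A^h,\qquad T=\{h\le i:O_h\ne\emptyset\}.
$$

By minimality, $O_i=O$. The first step is to show that the sets $O_h$ are nested or disjoint.

**Lemma 5.1.** *For every $i$-separator $O$, the following hold.*

1. *$O$ resolves $T$, and no $h$-path with $h<i$ contains two arcs of $O$.*
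2. *For $h\in T$, the set $O_h$ is an $h$-separator, and each of its arcs lies on an $h$-path containing no other arc of $O$.*
3. *If $g<h$ are in $T$ and $O_g\cap O_h\ne\emptyset$, then $O_g\subseteq O_h$.*

*Proof.* (1) For $i=1$ this follows from rule 4, so let $i\geq 2$. Let $U$ be the set of vertices reachable from $\sigma_i$ along arcs of $A^i\setminus O$. Then $\tau_i\notin U$ and $\mathrm{OUT}(U)\cap A^i\subseteq O$.

By minimality, each $\alpha\in O$ lies on an $i$-path with no other arc of $O$. This path stays in $U$ before $\alpha$. It stays outside $U$ afterwards, since otherwise some $i$-path would avoid $O$. Hence $U$ is viable and $\mathrm{OUT}(U)\cap A^i=O$, so (D1) and (D2) apply.

The set $O_{*i}$ consists of $O$ and the source arcs outside $T$. For $h\in T$, the set $O_{*h}$ adds only the source arcs of the members of $T$ larger than $h$. Downward induction on $h$, using (D2), puts every source arc in $\mathrm{SDOM}(O_{*i})$.

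(2) An $h$-path is an indirect $h$-walk, so by Lemma 3.2 none avoids $O$. The rest follows from (1) if $h<i$, and from minimality if $h=i$.

(3) Apply (2) to the $h$-separator $O_h$. It shows that $O_h$ meets every $g$-path. Each arc of $O_g$ is the only arc of $O$ on some $g$-path, and so belongs to $O_h$. ∎

The next lemma is the only information-theoretic step. It bounds the total rate of the pairs that share one arc.

**Lemma 5.2.** *Let $O$ be an $i$-separator, let $\alpha\in O$, and put $Z=\{h\le i:\alpha\in A^h\}$. Then $R(Z)\le c(O)$.*

*Proof.* Order $Z\subseteq T$ as in Lemma 3.2. By Lemma 5.1(2), every source in $Z$ reaches the tail of $\alpha$ by a path avoiding $O$. That tail can reach every sink in $Z$.

Let $h,k\in Z$, with $k$ equal to or after $h$. A path from $\sigma_k$ to $\tau_h$ avoiding $O$ would complete an indirect $h$-walk forbidden by Lemma 3.2. So no such path exists.

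By Lemma 3.1, $X_h$ is then a function of $S_O$, the messages outside $Z$, and the messages before $h$ in $Z$. Inductively, $X_Z$ is a function of $S_O$ and the messages outside $Z$. Independence gives $H(X_Z)\le H(S_O)\le c(O)$. ∎

Now arrange $T$ as a tree rooted at $i$. The parent of $g\ne i$ is the least $h>g$ in $T$ for which $O_h$ meets $O_g$. By Lemma 5.1(3), $O_g\subseteq O_h$. Two children of one node have disjoint sets, since otherwise the smaller child would have a smaller parent. The weights $c(O_h)$ therefore satisfy the hypothesis of Lemma 3.4.

Consider a heavy path from a top $v$ to a leaf $w$. Every node $h$ on it has $h\le v$ and $A^h\supseteq O_w\neq\emptyset$. Lemma 5.2, applied to the $v$-separator $O_v$ and an arc of $O_w$, bounds the total rate on this path by $c(O_v)$. Summing over heavy paths yields

$$
R(T)\le\rho_n\,c(O). \tag{3}
$$

It remains to construct the flow. Suppose that each pair $h<i$ has been routed at rate $R_h/\rho_n$. If some $i$-path has no finite-capacity arc, route pair $i$ along it.

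Otherwise, the minimum residual capacity of a cut between $\sigma_i$ and $\tau_i$ is attained by an $i$-separator $O$. By Lemma 5.1(1), an earlier pair $h$ loads $O$ by at most $R_h/\rho_n$, and only if $h\in T$. By (3), the residual capacity of $O$ is at least

$$
c(O)-R(T\setminus\{i\})/\rho_n\ge R_i/\rho_n.
$$

The max-flow min-cut theorem then routes pair $i$. By induction, $\gamma(\Sigma)\le\rho_n$.

### 5.2 Lower Bound

Take a rooted tree with $n$ nodes, whose subtree sizes attain the maximum in (1) at every node. Number the nodes so that children precede their parents. A node is regarded as lying *under* itself, and two nodes are *comparable* if one lies under the other.

#### 5.2.1 The Structure

For each node $v$, create a pair $(\sigma_v,\tau_v)$ and vertices $s_v,t_v$. For each leaf $e$, create a vertex $p_e$. Add one further vertex $\eta$, the *hub*. The arcs are

- $\sigma_v\to s_v$, $\ \eta\to t_v$ and $t_v\to\tau_v$, for every node $v$;
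- $s_v\to p_e$, for every leaf $e$ under $v$;
- $s_w\to t_v$, whenever $w$ and $v$ are incomparable;
- $p_e\to\eta$ and $\eta\to p_e$, for every leaf $e$.

Only the arcs $p_e\to\eta$ have finite capacity, and every cycle passes through $\eta$. The $v$-paths are $\sigma_v\,s_v\,p_e\,\eta\,t_v\,\tau_v$, with $e$ under $v$.

To verify downward dominance, consider a viable $i$-cut. Its outgoing arcs in $A^i$ have finite capacity, so $O=\{p_e\to\eta: e\text{ under }i\}$. Condition (D1) is clear. If $h\le i$ and $O\cap A^h\ne\emptyset$, then $h$ is under $i$.

An indirect $h$-walk bypassing $O_{*h}$ could use only sources $w\le h$ under $i$. None of these reaches $\eta$ while avoiding $O$. A source $w$ under $h$ cannot reach $t_h$ while avoiding $O$, so it can meet a different source $w'$ in the walk only at some $p_e$. Then $w'$ is comparable with $w$, and hence with $h$. Since $w'\le h$, it too is under $h$.

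All sources of the walk would thus be under $h$, and its last path could not reach $\tau_h$. So no such walk exists, and rule 4 gives (D2).

#### 5.2.2 The Code

Give the root a weight $A$. If a node $v$ has weight $a_v$ and $k$ children, give each child the weight $b_v=a_v/k$. Put $b_v=0$ at leaves, and choose $A>0$ so that all weights are integers.

Work over a finite field with at least $A$ elements, measuring entropy in field symbols. Give the arc $p_e\to\eta$ capacity $a_e$, and assign it $a_e$ field points, with no point used twice.

Let $X_v$ be a uniformly random polynomial whose monomials have degrees in $[b_v:a_v-1]$, and set

$$
F=\sum_vX_v .
$$

Arcs leaving $s_v$ carry $X_v$, and arcs leaving $\eta$ carry $F$. The arc $p_e\to\eta$ carries the values of $F$ at its own points.

Distinct comparable nodes use disjoint ranges of degrees. Hence $t_v$ recovers $X_v$ by subtracting from $F$ the messages that it receives, and reading off the coefficients in its own range.

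To check setwise causality, fix an interior set $U$. The signals entering $U$ reveal $X_v$ whenever $U$ contains $s_v$ or one of its out-neighbours. If $\eta\notin U$, they also reveal $F$ whenever $U$ contains some $p_e$ or $t_v$, and nothing more is needed.

Suppose that $\eta\in U$. It suffices to recover $F$. Let $J$ be the set of nodes $v$ such that $p_e\notin U$ for every leaf $e$ under $v$. All messages outside $J$ are known, so assume $J\ne\emptyset$ and choose $v\in J$ of largest weight.

The unknown part $\sum_{w\in J}X_w$ of $F$ has degree less than $a_v$. The arcs $p_e\to\eta$ with $e$ under $v$ all enter $U$, and they supply its values at $a_v$ distinct points. Interpolation recovers it, and hence $F$.

#### 5.2.3 The Rates

Pair $v$ has rate $a_v-b_v$. Let $r_v$ be the total rate under $v$, divided by $a_v$. Then $r_v=1$ at a leaf. At a node with $k$ children $w$,

$$
r_v=1-\frac1k+\frac1k\sum_wr_w .
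$$

By the choice of tree, the total rate is $\rho_nA$. Every source-sink path uses a finite-capacity arc, so routing delivers at most $A$ in total. Thus $\gamma(\Sigma)\ge\rho_n$. ∎

## 6 Proofs of the Remaining Results

### 6.1 Sufficiency Proof for Theorem 4.2

Fix a code, and let $C$ be the set of arcs whose signals are functions of $S_B$. It obeys rules 1 and 2, and it obeys rule 3 by Lemma 3.1. It remains to verify rule 4, so suppose that no loose $i$-walk bypasses $C$.

Consider only the strong components that can reach $\tau_i$. A source *feeds* such a component if it has a path to it that avoids $C$. Link two sources if they feed a common component, and let $J$ be the connected class of $i$. Call a component *marked* if a source in $J$ feeds it. In that case only sources in $J$ feed it. By hypothesis, $\{\tau_i\}$ is unmarked.

Let $x,x'$ be possible message tuples that give the same $S_B$. Let $x''$ agree with $x'$ on $J$ and with $x$ elsewhere. By independence, it is also possible.

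The claim is that, under $x''$, the arcs with tails in a marked component take their $x'$-values, and those with tails in an unmarked component take their $x$-values. This holds at the sources. Proceed in topological order, and consider an arc entering a component $\Gamma$.

- If the arc is in $C$, its $x$- and $x'$-values coincide.
- Otherwise it is not downstream from $C$, so one source feeds both $\Gamma$ and the component of its tail. These two components are both marked or both unmarked.

So all inputs to $\Gamma$ take the required values, and setwise causality proves the claim for $\Gamma$.

The same two cases show that $\mathrm{in}(\tau_i)$ takes its $x$-value under $x''$. Hence $x_i'=x_i''=x_i$, and the terminal arcs of $i$ are in $C$.

### 6.2 Necessity Proof for Theorem 4.2

Let $C=\mathrm{LDOM}(B)$ and $K=\{j:\mathrm{out}(\sigma_j)\notin C\}$. Let each message $x_j$ be a uniform bit. Call a binary linear form in the messages *even* if it is unchanged when all bits in $K$ are flipped.

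Assign a space $M_\Gamma$ of forms to each strong component, in topological order. For a source $\sigma_j$, it is spanned by $x_j$. Otherwise it is spanned by the forms on the arcs entering $\Gamma$. Write $M_\Gamma^0$ for its even subspace.

An arc with its tail in $\Gamma$ carries $M_\Gamma^0$ if it belongs to $C$, and $M_\Gamma$ otherwise. The only exception is that $\mathrm{in}(\tau_i)$ carries just $x_i$.

It must be checked that $x_i$ lies in the space at the tail of $\mathrm{in}(\tau_i)$. Even forms propagate along every path to that tail, which settles the case $i\notin K$.

If $i\in K$, take a loose $i$-walk bypassing $C$ with $r$ as small as possible. Its sources all belong to $K$. Each form $x_{j_{l-1}}+x_{j_l}$ is even and is available in the corresponding meeting component, so it propagates to the tail. The last path delivers $x_{j_r}$. Adding these forms gives $x_i$.

For setwise causality, fix $U$ and treat the components $\Gamma$ that meet it in topological order. If $\Gamma\subseteq U$, all its inputs are already determined.

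Otherwise some arc within $\Gamma$ enters $U$ and reveals $M_\Gamma^0$, which suffices for the arcs in $C$. An arc $\alpha\notin C$ with its tail in $U\cap\Gamma$ is not downstream from $C$. So a path avoiding $C$ leads to its tail from some $\sigma_j$ with $j\in K$. Every arc of this path carries $x_j$, and one of them enters $U$. Since $M_\Gamma=M^0_\Gamma+\langle x_j\rangle$, the signal on $\alpha$ is determined.

In this code, flipping the bits in $K$ leaves $S_C$ unchanged but changes the signal on every arc outside $C$. None of those signals is therefore a function of $S_B$. ∎

### 6.3 Proof of Corollary 4.1

For a serializable code, every arc of $\mathrm{SDOM}(B)$ carries a function of $S_B$. This is the direct part of the theorem in [3]. It also follows from Sect. 6.1, on replacing strong components by single vertices and inducting over the list of transmissions.

For a strongly downward dominated structure, the proof of Lemma 5.1(1) goes through with $\mathrm{LDOM}$, and Thm. 4.2 applies to every code.

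In either case, $X_T$ is a function of $S_O$ and the other messages, for each separator $O$. So (3) holds with $1$ in place of $\rho_n$, and the flow construction in Sect. 5.1 completes the proof. ∎

### 6.4 Proof of Theorem 4.3

Order $T$ as in Lemma 3.2. For each strong component $\Gamma$, define a graph $G_\Gamma$ on $T$. Two pairs are adjacent if their sources have paths avoiding $B$ to a common vertex that can reach $\Gamma$.

Let $Q_j$ be the connected component of $j$ in the subgraph $G_\Gamma[T_j]$ induced by $T_j$. Lemma 3.2 gives the following property:

(∗) If $\Gamma$ can reach $\tau_j$, then no source in $Q_j$ has a path to $\tau_j$ that avoids $B$.

Form a forest on $T$, in which the children of $j$ are the first elements of the components of $G_\Gamma[Q_j\setminus\{j\}]$. The subtree of $j$ is then $Q_j$.

Let $B_\Gamma$ be the set of arcs of $B$ with tails in $\Gamma$. Let $N_j\subseteq B_\Gamma$ consist of those whose tails are reached from a source in $Q_j$ by a path avoiding $B$. Each child's set is contained in its parent's. The sets of siblings are disjoint, as are those of distinct roots.

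Give node $j$ the weight $\sum_{\beta\in N_j}H(S_\beta)$. Lemma 3.4 yields

$$
\sum_{\text{tops }v}\ \sum_{\beta\in N_v}H(S_\beta)\le\rho_{|T|}\sum_{\beta\in B_\Gamma}H(S_\beta). \tag{4}
$$

#### 6.4.1 1st Case: All Tails Lie in One Component $\Gamma$

Every $j$-path with $j\in T$ meets $B$, so $\Gamma$ can reach $\tau_j$. Let $P$ be a heavy path with top $v$. By (∗) and Lemma 3.1, the messages on $P$ are successively determined by $S_B$ and the messages outside $P$.

Every arc of $B\setminus N_v$ is downstream from the union of $N_v$ and the source arcs outside $Q_v$. Hence, with complements taken in $[1:n]$,

$$
H(X_P)\le H(S_B\mid X_{P^{\rm c}})\le H(S_B\mid X_{Q_v^{\rm c}})\le\sum_{\beta\in N_v}H(S_\beta).
$$

Summing over heavy paths and using (4) proves (2).

#### 6.4.2 2nd Case: The Code Is Linear

For a message tuple $x$, let $x|Q$ be the tuple obtained by zeroing the messages outside $Q$. Consider tuples $x$ supported on $T$ that satisfy

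$$
S_\beta(x|Q_v)=0\quad\text{for every }\Gamma,\text{ every top }v\text{ of its forest, and every }\beta\in N_v. \tag{5}
$$

Measure entropy in field symbols. By (4), the number of independent equations in (5) is at most the right side of (2). It therefore suffices to show that (5) forces $x=0$.

Suppose otherwise, and let $j$ be the first member of $T$ with $x_j\ne0$. The following claim is proved for each $\Gamma$, in topological order.

*If $Q$ is a union of components of $G_\Gamma[T_j]$, then $x|Q$ produces zero on every arc of $B$ whose tail can reach $\Gamma$.*

If an earlier component $\Gamma_0$ can reach $\Gamma$, then $G_{\Gamma_0}\subseteq G_\Gamma$. So $Q$ is also a union of components of $G_{\Gamma_0}[T_j]$, and induction handles $B_{\Gamma_0}$. Only $B_\Gamma$ remains.

Call a node $k$ of the forest *active* if it is a root or its parent precedes $j$. For such a node, $Q_k\cap T_j$ is a union of components of $G_\Gamma[T_j]$, and $x|Q_k=x|(Q_k\cap T_j)$. Moreover, each component of $G_\Gamma[T_j]$ equals $Q_k$ for some active $k$.

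Let $k$ be an active top. Then $x|Q_k$ produces zero on $N_k$ by (5). It also produces zero on the sets $B_{\Gamma_0}$ above, and on the source arcs outside $Q_k$. The rest of $B_\Gamma$ is downstream from these arcs, so it carries zero by Lemma 3.1.

Let $k$ be an active heavy child with parent $p$. Since $x_p=0$,

$$
x|Q_k=x|Q_p-\sum_{k'}x|Q_{k'},
$$

where $k'$ runs over the other children of $p$. These are active tops, and $p$ is active. Induction down the forest shows that $x|Q_k$ produces zero on $B_\Gamma$, which proves the claim.

Finally, take $\Gamma=\{\tau_j\}$ and $Q=Q_j$. By the claim, (∗) and Lemma 3.1, $x|Q_j$ produces zero on $\mathrm{in}(\tau_j)$. But that arc carries $x_j\ne0$, a contradiction.

#### 6.4.3 Sharpness

In Sect. 5.2, the set $A_{\rm f}$ is an $n$-separator that meets every $A^h$, so it resolves $[1:n]$ by Lemma 5.1. The code there satisfies both hypotheses and gives equality in (2). ∎

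## 7 Examples

### 7.1 Three Pairs

Take the tree with root $3$ and leaves $1,2$. The messages are bits, and the two arcs into the hub have unit capacity. They carry

$$
S_1=X_1+X_2+X_3,\qquad S_2=X_1+X_2 \pmod 2 .
$$

The hub broadcasts both signals. Sink $3$ adds them, while sinks $1$ and $2$ each remove the other's message from $S_2$. Three bits are delivered where routing delivers two.

The vertex $p_1$ can compute $S_1$ from $S_2$ and $X_3$, and $p_2$ can compute $S_2$ from $S_1$ and $X_3$. If both vertices and the hub lie in $U$, then all three messages are available to $U$. Setwise causality thus holds, although neither signal can be sent first.

With $B=A_{\rm f}$, the arc $\mathrm{out}(\sigma_1)$ lies in $\mathrm{SDOM}(B)$. Yet flipping $X_1$ and $X_2$ leaves $S_B$ unchanged. This agrees with Thm. 4.2, since $p_1$ and $p_2$ lie in one strong component and so complete a loose $1$-walk.

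### 7.2 Structures That Remain Routable

Every acyclic downward dominated structure is strongly downward dominated.

The second and third simpler conditions in [1] ensure that $O$ meets all paths from $\sigma_s$ to $\tau_h$, whenever $s\le h\le i$ and $O$ meets both $A^s$ and $A^h$. Rules 1–3 alone then give (D2). Structures satisfying those conditions, including directed cycles and trees of cycles, therefore have $\gamma(\Sigma)=1$.

## 8 Conclusion

Under setwise causality, downward dominance guarantees routability up to the exact worst-case factor $\rho_n=\frac12\log_2n+O(1)$. The factor disappears if codes must be serializable, or if indirect walks are replaced by loose ones in the structural condition.

Two questions are not settled here. The first is whether (2) holds for nonlinear codes when the tails of $B$ lie in several strong components. The second is the worst ratio between setwise causal and serializable rates over all $n$-pairs structures, for which $\rho_n$ is only a lower bound.
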